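\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hy}{\mathfrak{H}}
\newcommand{\RF}{\mathcal{R}_{\mathcal{F}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\supp}{supp}

\title{Bounds on the Price of Representativeness in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a query algorithm can be as representative as possible, in the
sense of an integral probability metric, and still keep the generalization
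guarantees of passive learning. We answer this for arbitrary generator classes.
Let $\eps_k$ be the smallest distance to a pool that $k$ weighted points of the
pool can be guaranteed to achieve. For every marginal distribution we construct
$m$ random, equally weighted queries whose distance to the marginal is almost
surely $O((\eps_1+\dots+\eps_m)/m)$. Up to a universal constant, they satisfy
the Rademacher bound of an i.i.d.\ sample for every hypothesis class, bounded
loss and conditional distribution of the labels. With unequal weights the
distance improves to $O(\eps_m)$ whenever $(\eps_k)$ satisfies a doubling
condition. The first bound is sharp. Moreover, for a generator of VC dimension
one, keeping the Rademacher bound raises the best distance of equally weighted
queries from order $1/m$ to order $\log(m)/m$. For linear models and neural
networks, our queries have a uniform generalization error $o(m^{-1/2})$ when the
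labels are clean and $O(m^{-1/2})$ when they are arbitrary.
\end{abstract}

\section{Introduction}

The empirical risk minimization (ERM) principle of passive learning asks nothing
of the labels. If the training points are i.i.d., the gap between the true and
the empirical risk is controlled by a Rademacher complexity, however irregular
the dependence of the label on the input may be~\cite{SB14}.

In active learning (AL) the training points are chosen by a query algorithm, and
one of the standard criteria for this choice is representativeness~\cite{Set09}.
Wang and Ye~\cite{WY15} measured representativeness by the maximum mean
discrepancy, and Shui et al.~\cite{SZGW20} by the Wasserstein distance. Menden,
Saleh and Iske~\cite{MSI24} proposed to allow the integral probability metric
(IPM) of an arbitrary generator class $\F$, chosen to fit the loss function and
the hypothesis class. Their bound on the true risk adds this IPM to the passive
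Rademacher bound.

The two ingredients of such a bound pull in opposite directions. To make an IPM
smaller than it is for an i.i.d.\ sample, the queries must be coordinated,
whereas the Rademacher term comes from independence. The IPM does not make up
for this loss, because it only sees the functions generated by $\F$, and the
conditional expectation of the loss need not be among them. We give an example
in Section~\ref{sec:prelim}. This raises the following question.
\begin{quote}
\emph{Given an arbitrary generator, how small can a query algorithm make the IPM
if it must retain the passive ERM principle for all labels and all hypothesis
classes?}
\end{quote}

Related trade-offs have been studied for particular notions of
representativeness. The Gram--Schmidt walk design balances covariates in a
Euclidean norm while remaining subgaussian~\cite{HSSZ24}, and sub-isotropic
rounding combines linear constraints with concentration~\cite{Ban19}.
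Subgaussian thinning treats kernel distances~\cite{DM24,CGSDM25}, and
determinantal samples reduce the variance of sufficiently regular
statistics~\cite{TGBG26}. Randomness and low discrepancy for boxes are combined
in~\cite{BJ25,SV26}. These constructions use the structure of the class at hand.
Vector balancing in arbitrary norms is studied in~\cite{DNTT18}, up to
logarithmic factors and with the given norm as the only objective. We know of no
earlier result that attains the optimal order for a general IPM together with
the Rademacher bounds of all other classes.

Let $\eps_k$ be the smallest IPM that can be guaranteed by $k$ weighted points
of a pool, with no regard for generalization. We construct a query algorithm
with $m$ equally weighted points that retains the ERM principle up to a
universal constant and almost surely achieves
\[
  d_\F(P_X,P_Q)\le C\,\frac{\eps_1+\dots+\eps_m}{m}.
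\]
Here $P_X$ is the true marginal and $P_Q$ is the empirical distribution of the
queries. Thus every rate $m^{-\alpha}$ with $0<\alpha<1$ that is attainable for
all pools is attainable together with the ERM principle. If weights are allowed,
this holds for all $\alpha>0$. For equal weights and $\alpha=1$ the bound loses
a factor $\log m$, and we show that the ERM principle can force this loss.

\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting and collects
the results that we cite. We construct the queries in
Section~\ref{sec:construct}, prove their ERM principle in
Section~\ref{sec:risk}, and establish lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:settings} and Appendix~\ref{app:more} give explicit rates for
several learning settings.

\section*{Notation}

Inputs and labels take values in standard Borel spaces $\X$ and $\Y$, and
$Z=(X,Y)$ has distribution $P_Z=P_XP_{Y|X}$. We write $Pf=\int f\,dP$ and denote
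the unit mass at $x$ by $\delta_x$. For a hypothesis class $\Hy$ and a loss
$\ell$, the true risk of $h\in\Hy$ is $R(h)=\E\,\ell(Y,h(X))$, and
$\ell\circ\Hy$ is the class of the functions $(x,y)\mapsto\ell(y,h(x))$. The
Rademacher complexity of a class $\G$ always refers to passive sampling:
\[
  \Rad_m(\G):=\E\sup_{g\in\G}\Bigl|\frac1m\sum_{i=1}^m\xi_i\,g(Z_i')\Bigr|,
\]
where the $Z_i'$ are i.i.d.\ with law $P_Z$ and the $\xi_i$ are independent
uniform signs.

Generators, and classes over which a supremum is taken, consist of uniformly
bounded measurable functions. We assume that each member of such a class is a
pointwise limit of a sequence from a fixed countable subclass. By dominated
convergence we may then treat the class as countable. The letter $C$ denotes a
universal constant that may change from line to line, and $C_\alpha$ depends
only on $\alpha$.

\section{Preliminaries}\label{sec:prelim}

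The guarantee that we wish to retain is the following.

\begin{theorem}[ERM principle for passive learning]\label{thm:passive}
Let $\ell$ take values in $[0,1]$ and let $\hat R$ be the empirical risk on $m$
i.i.d.\ observations from $P_Z$. With probability at least $1-\delta$, all
$h\in\Hy$ satisfy
\[
  R(h)\le\hat R(h)+2\Rad_m(\ell\circ\Hy)+\sqrt{\frac{2\log(2/\delta)}{m}}.
\]
\end{theorem}
\begin{proof}
See~\cite[Theorem 26.5]{SB14}.
\end{proof}

\begin{definition}[Query Algorithm]
A query algorithm with budget $m$ consists of random points $X_1,\dots,X_s$ in
$\X$, where $s\le m$, and deterministic weights $w_i>0$ that sum to one. Given
the points, the labels $Y_i$ are drawn independently from $P_{Y|X=X_i}$. We set
\[
  P_Q:=\sum_{i=1}^s w_i\delta_{X_i},\qquad
  \hat R(h):=\sum_{i=1}^s w_i\,\ell(Y_i,h(X_i)).
\]
The algorithm is \emph{unbiased} if $\E P_Q=P_X$, and \emph{equally weighted} if
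$s=m$ and all $w_i=1/m$.
\end{definition}

The algorithm may depend on $P_X$ and may query a point more than once. In
pool-based AL one can take $P_X$ to be the uniform distribution on the pool.

\begin{definition}[IPM and Maximal Generator~\cite{Mul97}]
For a generator $\F$ of functions on $\X$ and a finite signed measure $\nu$, put
$\|\nu\|_\F:=\sup_{f\in\F}|\nu f|$. The IPM is $d_\F(P,Q):=\|P-Q\|_\F$. The
maximal generator $\RF$ consists of all bounded measurable $f$ such that
$|Pf-Qf|\le d_\F(P,Q)$ for all probability measures $P$ and $Q$.
\end{definition}

By Fubini's theorem, $\RF$ contains every average $\int f_\tau\,d\pi(\tau)$ of a
jointly measurable family in $\F$ over a fixed probability measure $\pi$.

\begin{remark}
It matters that $\pi$ does not depend on $x$. The proof
of~\cite[Theorem 2]{MSI24} averages the functions $\ell(y,h(\cdot))$ over
$P_{Y|X=x}$. This is harmless for the total variation metric, but for the
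Kantorovich metric, which is generated by the $1$-Lipschitz functions, it needs
an assumption on the labels. Let $P_X$ be uniform on $[0,1]$ and $P_Q$ uniform
on the $m$ points $(2i-1)/(2m)$, so that their Kantorovich distance is $1/(4m)$.
Take $Y=\cos^2(\pi mX)$, $\Hy=\{0\}$ and the $\ell_1$-loss. Every function
$\ell(y,h(\cdot))$ is constant and all observed losses vanish, yet $R(0)=1/2$.
A small IPM alone therefore does not imply generalization.
\end{remark}

Our benchmark is the representativeness that can be achieved when nothing else
is required.

\begin{definition}[Coreset Errors]
For $k,m\ge1$ set
\[
  \eps_k:=\sup_{\rho}\ \min\bigl\{d_\F(\rho,\rho'):\
  \supp\rho'\subseteq\supp\rho,\ |\supp\rho'|\le k\bigr\},\qquad
  \bar\eps_m:=\frac1m\sum_{k=1}^m\eps_k,
\]
where $\rho$ and $\rho'$ are finitely supported probability measures on $\X$.
\end{definition}

The sequence $(\eps_k)$ is nonincreasing. Taking $\rho=(\delta_x+\delta_{x'})/2$
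gives $|f(x)-f(x')|\le2\eps_1$ for all $f\in\F$. Hence $d_\F(P,Q)\le2\eps_1$ for
all $P$ and $Q$.

The construction of the queries will be self-contained. To bound the true risk
we use two deep results on empirical processes. In both, $U_1',\dots,U_s'$ are
i.i.d.\ with law $\Lambda$. The first rests on work of Talagrand and of Bednorz
and Martynek~\cite{BM22}.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $\mathcal U$ be a finite class of bounded functions with $\Lambda u=0$, and
let $S:=\E\max_{u\in\mathcal U}|\sum_iu(U_i')|$. One can write each
$u\in\mathcal U$ as a sum $u'+u''$ of bounded functions so that the following
holds.
\begin{itemize}
\item[(a)] $\E\max_u\sum_i|u''(U_i')|\le CS$.
\item[(b)] $\E\max_u|W(u')|\le CS$ for every random process $W(v)$ that is
linear in the bounded function $v$ and satisfies
\begin{equation}\label{eq:bernstein}
  \Pr(|W(v)|\ge a)\le2\exp\Bigl(-\frac18\min\Bigl\{
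  \frac{a^2}{s\|v\|_{L^2(\Lambda)}^2},\frac{a}{\|v\|_{L^\infty(\Lambda)}}
  \Bigr\}\Bigr),\qquad a>0.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
By~\cite[Theorem 6.8.3]{Tal21} there is a decomposition satisfying (a) in which
the $u'$ lie in a class $T\ni0$ with
$\sqrt s\,\gamma_2(T,L^2)+\gamma_1(T,L^\infty)\le CS$. Here $\gamma_1$ and
$\gamma_2$ are the generic chaining functionals. Under~\eqref{eq:bernstein},
this sum bounds $\E\max_u|W(u')|$ up to a universal factor,
see~\cite[Theorem 3.5]{Dir15}.
\end{proof}

\begin{lemma}[Positive Processes]\label{lem:PP}
There is a universal constant $C_0$ with the following property. Let $\Lambda$
be a probability measure on a finite set, let $\mathcal V$ be a finite class of
nonnegative functions on this set, and assume that
$S^+:=\E\max_{v\in\mathcal V}\sum_iv(U_i')>0$. Then there is a family
$\mathcal C$ of multisets with
\[
  \sum_{G\in\mathcal C}\ \prod_x\frac{(e\,s\,\Lambda(x))^{G(x)}}{G(x)!}\le\frac12
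\]
such that every multiset $D$ with $\max_v\sum_xD(x)v(x)\ge C_0S^+$ contains a
member of $\mathcal C$. Here $G(x)$ is the multiplicity of $x$ in $G$.
\end{lemma}
\begin{proof}
See Park and Pham~\cite[Theorem 3.1]{PP24}.
\end{proof}

\section{ERM with Representative Queries}

We first isolate a weak form of independence. It is weak enough to be compatible
with any IPM, and strong enough to imply the ERM principle.

\begin{definition}[$q$-Independence]
Let $q\in(1,2]$. Random variables $X_1,\dots,X_s$ with laws $\mu_1,\dots,\mu_s$
are \emph{$q$-independent} if
\begin{itemize}
\item[(I1)] $\E\prod_i\varphi_i(X_i)\le\prod_i(\mu_i\varphi_i^q)^{1/q}$ for all
bounded measurable $\varphi_i\ge0$, and
\item[(I2)] for every set $I$ of indices, the law of $(X_i)_{i\in I}$ is at most
$e^{|I|}\bigotimes_{i\in I}\mu_i$.
\end{itemize}
\end{definition}

Independent variables are $q$-independent, and $q$-independent variables are
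$2$-independent. The concatenation of mutually independent $q$-independent
families is $q$-independent. The property also survives if each $X_i$ is passed
independently through a Markov kernel, for instance by attaching a label. For
(I1) this follows from Jensen's inequality. Finally, if
$\Lambda=\frac1s\sum_i\mu_i$, then (I1) and the inequality of arithmetic and
geometric means give
\begin{equation}\label{eq:mgf}
  \E\exp\Bigl(\sum_{i=1}^sv(X_i)\Bigr)\le\bigl(\Lambda e^{qv}\bigr)^{s/q}
  \qquad\text{for all bounded measurable }v.
\end{equation}
Thus the sample mean obeys the Chernoff bounds of $s/q$ i.i.d.\ observations
from $\Lambda$.

\subsection{Constructing the Queries}\label{sec:construct}

For a center $c\in\mathbb R^\F$ and a radius $r\ge0$, define the \emph{cell}
\[
  B_s(c,r):=\Bigl\{x\in\X^s:\ \sup_{f\in\F}\Bigl|\sum_{i=1}^sf(x_i)-c(f)\Bigr|
  \le r\Bigr\}.
\]
We regard $\X^0$ as a single point. Fixing $k$ coordinates of $B_s(c,r)$ leaves
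a cell $B_{s-k}(c',r)$ with the same radius and another center. Both lemmas
below use this fact.

The construction has three steps. We find a narrow cell whose probability under
passive sampling is not too small. We place a $q$-independent sample inside this
cell. We then correct the bias of that sample by repeating the procedure on the
remaining mass.

For $k=2^L$ put
\[
  \eta_k:=\sum_{l=0}^L\frac{\eps_{k/2^l}}{((l+1)!)^2}.
\]

\begin{lemma}[Narrow Cells]\label{lem:cell}
Let $k=2^L\le M$. For every probability measure $P$ on $\X$ there is a center
$c$ with
\[
  P^{\otimes M}\bigl(B_M(c,2M\eta_k)\bigr)\ge\exp\bigl(-50\sqrt{Mk}\bigr).
\]
\end{lemma}
\begin{proof}
Let $N:=M+k\le2M$ and fix $x\in\X^N$. For $u\in\mathbb R^N$ write
$\|u\|_x:=\|\sum_iu_i\delta_{x_i}\|_\F$. By the definition of $\eps_j$, for every
$u\ge0$ there is $v\ge0$ with at most $j$ nonzero entries such that
$\supp v\subseteq\supp u$, $\|v\|_1=\|u\|_1$ and $\|u-v\|_x\le\|u\|_1\eps_j$. We
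call $v$ a $j$-compression of $u$.

Set $k_l:=k/2^l$, $N_l:=N/((l+1)!)^2$ and $h_l:=N_{l+1}/k_l$. Start from
$u^0:=(1,\dots,1)$. For $l=0,\dots,L$ let $v^l$ be a $k_l$-compression of $u^l$,
and for $l<L$ put
\[
  a^l:=\lfloor v^l/h_l\rfloor,\qquad u^{l+1}:=v^l-h_la^l,
\]
where we round entrywise. The vector $u^{l+1}$ has at most $k_l$ nonzero
entries, each smaller than $h_l$. Hence $\|u^l\|_1\le N_l$ for all $l$, and
$\|a^l\|_1\le N_l/h_l=(l+2)^2k_l$. The vector
$\omega:=\sum_{l<L}h_la^l+v^L$ is supported in $\supp v^0$, so it has at most
$k$ nonzero entries. Since $u^0-\omega=\sum_{l=0}^L(u^l-v^l)$, the entries of
$\omega$ sum to $N$ and
\begin{equation}\label{eq:compress}
  \|u^0-\omega\|_x\le\sum_{l=0}^LN_l\,\eps_{k_l}=N\eta_k.
\end{equation}

We count the vectors $\omega$ that can arise as $x$ varies. The number of
nonnegative integer vectors of length $N$ with sum at most $j$ is
\[
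  \binom{N+j}{j}=\sum_i\binom Ni\binom ji\le\sum_i\frac{(Nj)^i}{(i!)^2}
  \le e^{2\sqrt{Nj}}.
\]
The vector $v^L$ has at most one nonzero entry, whose value is determined by
$a^0,\dots,a^{L-1}$. This leaves at most $N\le e^{2\sqrt N}$ choices for $v^L$.
The logarithm of the number of possible $\omega$ is therefore at most
\[
  2\sqrt{Nk}\,\sum_{l\ge0}(l+2)2^{-l/2}\le31\sqrt{Nk}\le50\sqrt{Mk}.
\]
Consequently, a single $\omega$ satisfies~\eqref{eq:compress} for all $x$ in a
measurable set of $P^{\otimes N}$-measure at least $\exp(-50\sqrt{Mk})$. After
permuting coordinates, we may assume that $\omega_1=\dots=\omega_M=0$. By
Fubini's theorem we can fix the last $k$ coordinates of $x$ so that the section
has at least the same measure. This section lies in $B_M(c,N\eta_k)$ with
$c(f):=\sum_{i>M}(\omega_i-1)f(x_i)$.
\end{proof}

Conditioning an i.i.d.\ sample on a cell may create strong dependencies. The
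next lemma avoids them by first tilting the coordinates in an extremal way.

\begin{lemma}[Sampling inside a Cell]\label{lem:key}
Let $q\in(1,2]$ and $\beta:=(q-1)/25$. Suppose that $M\ge1$ and
$P^{\otimes M}(B_M(c_0,r))\ge e^{-\beta M}$ for some center $c_0$. Then there are
an integer $s\in[M/2,M]$ and $q$-independent points $X_1,\dots,X_s$ with laws
$\mu_i\le3P$ such that, almost surely,
\[
  \Bigl\|\sum_{i=1}^s(\delta_{X_i}-\mu_i)\Bigr\|_\F\le2r.
\]
\end{lemma}
\begin{proof}
\emph{The extremal problem.} On $L^q(P)$ consider the norm
$\|g\|_*:=\frac12(\|g\|_1+\|g\|_q)$, and let
$\mathcal K:=\{g\ge0:\|g\|_*\le1\}$. For $0\le s\le M$ define
\[
  T_{s,c}(g_1,\dots,g_s):=\int_{B_s(c,r)}\prod_{i=1}^sg_i(x_i)\,dP^{\otimes s}(x),
  \qquad A_s:=\sup_c\ \sup_{g\in\mathcal K^s}T_{s,c}(g).
\]
We have $A_0=1$, and $A_s\le1$ because $\|g\|_1\le\|g\|_*$. The choice $g_i=1$
shows that $A_M\ge e^{-\beta M}$. Choose $s$ to maximize $e^{2\beta s}A_s$. Then
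$e^{2\beta s}\ge e^{2\beta s}A_s\ge e^{\beta M}$, so $s\ge M/2$ and $A_s>0$.
Moreover, $A_{s-k}\le e^{2\beta k}A_s$ for $k\le s$. Fix a center $c$ for which
$A:=\sup_{\mathcal K^s}T_{s,c}\ge e^{-\beta}A_s$. Then
\begin{equation}\label{eq:ratio}
  A_{s-k}\le e^{3\beta k}A,\qquad1\le k\le s.
\end{equation}

The supremum defining $A$ is attained. Indeed, $\mathcal K$ is weakly compact in
$L^q(P)$. The indicator of the cell is a limit in $L^{q/(q-1)}(P^{\otimes s})$
of finite linear combinations of indicators of product sets. Hence $T_{s,c}$ is
a uniform limit on $\mathcal K^s$ of weakly continuous functions. Let
$(g_1,\dots,g_s)$ be a maximizer. By homogeneity, $\|g_i\|_*=1$. We let
$(X_1,\dots,X_s)$ have the density
\[
  \frac1A\,\mathbf 1_{B_s(c,r)}(x)\prod_{i=1}^sg_i(x_i)
\]
with respect to $P^{\otimes s}$.

\emph{Property (I1).} Let $\mu_i'$ and $\mu_i''$ be the probability measures
with $P$-densities proportional to $g_i$ and $g_i^q$. Put $a_i:=\|g_i\|_1/2$, so
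that $1-a_i=\|g_i\|_q/2$, and define $\mu_i:=a_i\mu_i'+(1-a_i)\mu_i''$. For
bounded $\varphi_i\ge0$, the maximality of $A$ gives
\[
  \E\prod_i\varphi_i(X_i)=\frac{T_{s,c}(\varphi_1g_1,\dots,\varphi_sg_s)}{A}
  \le\prod_i\|\varphi_ig_i\|_*.
\]
By Jensen's inequality,
\[
  \|\varphi_ig_i\|_*=a_i\,\mu_i'\varphi_i+(1-a_i)(\mu_i''\varphi_i^q)^{1/q}
  \le(\mu_i\varphi_i^q)^{1/q}.
\]
Now take $\varphi_i=1+\tau\psi$ with $|\psi|\le1$ and $|\tau|<1$, and let all
other factors be $1$. We obtain
$1+\tau\,\E\psi(X_i)\le1+\tau\mu_i\psi+O(\tau^2)$ for both signs of $\tau$. Thus
$\mu_i$ is the law of $X_i$, and (I1) holds.

\emph{Property (I2).} The $P$-density of $\mu_i$ is
\begin{equation}\label{eq:density}
  p_i=\frac{g_i}{2}\Bigl(1+\Bigl(\frac{g_i}{\|g_i\|_q}\Bigr)^{q-1}\Bigr)
  \ge\frac{g_i}{2}.
\end{equation}
Let $|I|=k\ge1$. Fixing the coordinates in $I$ leaves a cell of radius $r$. By
\eqref{eq:ratio}, the density of $(X_i)_{i\in I}$ is therefore at most
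\begin{equation}\label{eq:marginal}
  \frac{A_{s-k}}{A}\prod_{i\in I}g_i(x_i)\le e^{3\beta k}\prod_{i\in I}g_i(x_i).
\end{equation}
Since $g_i\le2p_i$ and $2e^{3\beta}\le e$, this proves (I2).

\emph{The remaining claims.} For $k=1$, \eqref{eq:marginal} states that
$p_i\le e^{3\beta}g_i$ almost everywhere. Comparison with~\eqref{eq:density}
yields $(g_i/\|g_i\|_q)^{q-1}\le2e^{3\beta}-1\le e^{6\beta}$. As
$\|g_i\|_q\le2$, we conclude that
\[
  p_i\le2\exp\bigl(3\beta+6\beta/(q-1)\bigr)\le2e^{9/25}<3.
\]
Finally, almost surely $|\sum_if(X_i)-c(f)|\le r$ for all $f\in\F$. Taking
expectations gives $|\sum_i\mu_if-c(f)|\le r$, and the triangle inequality
completes the proof.
\end{proof}

\begin{theorem}[Representative Queries]\label{thm:queries}
Let $\F$ be a generator, let $P_X$ be a probability measure on $\X$, and let
$m\ge1$.
\begin{itemize}
\item[(a)] For every $q\in(1,2]$ there is an unbiased, equally weighted query
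algorithm with $m$ points that are $q$-independent and almost surely satisfy
\[
  d_\F(P_X,P_Q)\le\frac{C}{(q-1)^2}\,\bar\eps_m.
\]
\item[(b)] There is an unbiased query algorithm with budget $m$ and weights at
most $C/m$ whose points are $2$-independent and almost surely satisfy, for all
$\alpha>0$,
\[
  d_\F(P_X,P_Q)\le C_\alpha\max_{k\le m}\,(k/m)^\alpha\,\eps_k.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\beta=(q-1)/25$ and $t:=(50/\beta)^2$. For an integer $M\ge t$, let $k(M)$
be the power of two in $(M/(2t),M/t]$. Then $50\sqrt{Mk(M)}\le\beta M$. For every
$P$, Lemmas~\ref{lem:cell} and~\ref{lem:key} therefore provide $s\in[M/2,M]$ and
$q$-independent points $X_1,\dots,X_s$ with
\begin{equation}\label{eq:block}
  \mu_i\le3P,\qquad
  \Bigl\|\sum_{i=1}^s(\delta_{X_i}-\mu_i)\Bigr\|_\F\le4M\eta_{k(M)}.
\end{equation}
We call these points an $M$-block for $P$. Different blocks will be drawn
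independently, so their concatenation is $q$-independent.

(a) Start with the measure $\nu_0:=mP_X$. Given a nonnegative measure $\nu_j$ of
integer mass $m_j$, let $M_j:=\lfloor m_j/3\rfloor$. If $M_j\ge t$, take an
$M_j$-block for $\nu_j/m_j$. The laws of its points sum to at most
$3M_j\nu_j/m_j\le\nu_j$. Subtracting them from $\nu_j$ leaves a deterministic
nonnegative measure $\nu_{j+1}$ of integer mass
$m_{j+1}\le m_j-M_j/2\le0.9\,m_j$. Once $M_j<t$, we have $m_j\le4t$, and we
finish with $m_j$ i.i.d.\ points from the normalization of $\nu_j$, or with none
if $m_j=0$.

We have drawn $m$ points whose laws sum to $mP_X$, so the algorithm is unbiased.
By~\eqref{eq:block},
\[
  m\,d_\F(P_X,P_Q)\le8t\sum_jk(M_j)\,\eta_{k(M_j)}+8t\,\eps_1,
\]
where the sum runs over the blocks. If $k(M_j)=k$, then $3tk\le m_j<7tk$, which
holds for at most nine indices $j$. Since $(l+1)!\ge2^l$ and $(\eps_k)$ is
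nonincreasing,
\[
  \sum_{2^L\le m}2^L\eta_{2^L}
  \le\sum_{2^L\le m}\sum_{l=0}^L2^{-l}\,2^{L-l}\eps_{2^{L-l}}
  \le2\sum_{2^i\le m}2^i\eps_{2^i}\le4m\bar\eps_m.
\]
Hence $d_\F(P_X,P_Q)\le300\,t\,\bar\eps_m$.

(b) Take $q=2$ and $M_j:=\lfloor m/(2(j+1)^2)\rfloor$ for $j\ge0$. Let $J$ be
the first index with $M_J<t$. Start with $\nu_0:=P_X$. For $j<J$, given $\nu_j$
of mass $(2/3)^j$, take an $M_j$-block for the normalization of $\nu_j$. If it
has $s_j$ points, give each of them the weight $(2/3)^j/(3s_j)$. The weighted sum
of their laws is at most $\nu_j$ and has a third of its mass. Subtract it to
obtain $\nu_{j+1}$. Finish with one independent point drawn from the
normalization of $\nu_J$, with weight $(2/3)^J$.

This algorithm is unbiased. It uses one point if $J=0$, and at most
$\pi^2m/12+1\le m$ points otherwise. For $j<J$ we have
\[
  s_j\ge\frac{m}{8(j+1)^2},\qquad k(M_j)\ge\frac{m}{8t(j+1)^2}.
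\]
Also $(J+1)^2\ge m/(4t)$, so $(2/3)^J\le C_\alpha m^{-\alpha}$ for every
$\alpha>0$. In particular, all weights are at most $C/m$. By~\eqref{eq:block},
\[
  d_\F(P_X,P_Q)\le3\sum_{j<J}(2/3)^j\eta_{k(M_j)}+2(2/3)^J\eps_1.
\]
Let $\Gamma:=\max_{k\le m}k^\alpha\eps_k$. For powers of two $k\le m$, the
definition of $\eta_k$ gives $\eta_k\le C_\alpha\Gamma k^{-\alpha}$. Since
$\sum_j(2/3)^j(j+1)^{2\alpha}$ converges, we obtain
$d_\F(P_X,P_Q)\le C_\alpha\Gamma m^{-\alpha}$.
\end{proof}

If the doubling condition $\eps_k\le2^\alpha\eps_{2k}$ holds for all $k$, the
bound in (b) is at most $C_\alpha\eps_m$. If $\alpha<1$, the same is true of the
bound in (a) with $q=2$. By the definition of $\eps_m$, no algorithm that
queries $m$ points of a pool can do better than $\eps_m$ for all pools.

\begin{remark}
Finding a large cell by the pigeonhole principle goes back to the partial
coloring method of Beck~\cite{Bec81} and Spencer~\cite{Spe85}. The count in
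Lemma~\ref{lem:cell} combines a sample compression argument~\cite{LW86} with the
multiscale discretization behind Carl's inequality~\cite{Car81}. Property (I1)
is an inequality of Brascamp--Lieb type~\cite{CC09} and is close to entropic
independence~\cite{AJKPV22}. Property (I2) is a spread condition, and the
extremal choice in Lemma~\ref{lem:key} is a relative of the passage to a maximal
link that produces spread families~\cite{ALWZ21}. Our mixed norm yields both
properties at once: its $L^q$ part bounds the marginal densities, and its $L^1$
part makes them dominate the tilts.
\end{remark}

\subsection{Bounding the True Risk}\label{sec:risk}

We now show that a $2$-independent sample is no worse than an i.i.d.\ sample,
uniformly over any class of functions. The next lemma is an analogue, for
empirical processes, of Talagrand's comparison theorem for subgaussian
processes~\cite{Tal21}.

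\begin{lemma}[Comparison]\label{lem:compare}
Let $U_1,\dots,U_s$ be $2$-independent with laws $\mu_i$, and let
$U_1',\dots,U_s'$ be i.i.d.\ with law $\Lambda=\frac1s\sum_i\mu_i$. Let
$\mathcal U$ be a finite class of bounded functions with $\Lambda u=0$. With
probability at least $1/4$,
\[
  \max_{u\in\mathcal U}\Bigl|\sum_iu(U_i)\Bigr|\le CS,\qquad\text{where}\quad
  S:=\E\max_{u\in\mathcal U}\Bigl|\sum_iu(U_i')\Bigr|.
\]
\end{lemma}
\begin{proof}
Decompose $u=u'+u''$ as in Lemma~\ref{lem:decomp}, and put
$W(v):=\sum_i(v(U_i)-\Lambda v)$. By~\eqref{eq:mgf} and the inequality
$e^a\le1+a+a^2$ for $|a|\le1$,
\[
  \E e^{\tau W(v)}\le\exp\bigl(2s\tau^2\Lambda v^2\bigr)\qquad
  \text{for }|\tau|\le1/(4\|v\|_\infty).
\]
The Chernoff bound now gives~\eqref{eq:bernstein}. By Lemma~\ref{lem:decomp}(b)
and Markov's inequality, $\max_u|W(u')|\le CS$ with probability at least $3/4$.

Next, let $\mathcal V$ be a finite class of bounded nonnegative functions and
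$S^+:=\E\max_v\sum_iv(U_i')$. We claim that
\begin{equation}\label{eq:positive}
  \Pr\Bigl(\max_{v\in\mathcal V}\sum_iv(U_i)>C_0S^+\Bigr)\le\frac12.
\end{equation}
By monotone approximation from below, it suffices to treat simple functions.
Passing to the partition that they generate, we may assume that the underlying
space is finite. If $S^+=0$, all $v(U_i)$ vanish almost surely. Otherwise
Lemma~\ref{lem:PP} applies. The sample contains a multiset $G$ only if there are
disjoint index sets $I_x$ with $|I_x|=G(x)$ such that $U_i=x$ for $i\in I_x$. By
(I2), this has probability at most
\[
  \prod_x\Bigl(e^{G(x)}\sum_{|I|=G(x)}\ \prod_{i\in I}\mu_i(x)\Bigr)
  \le\prod_x\frac{(e\,s\,\Lambda(x))^{G(x)}}{G(x)!}.
\]
Summing over $G\in\mathcal C$ proves~\eqref{eq:positive}.

We apply~\eqref{eq:positive} to the functions $|u''|$, for which
$s\Lambda|u''|\le S^+\le CS$. It follows that $\max_u|W(u'')|\le CS$ with
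probability at least $1/2$. Since $\sum_iu(U_i)=W(u')+W(u'')$, the lemma follows.
\end{proof}

\begin{theorem}[ERM principle for representative queries]\label{thm:ERM}
Consider an unbiased query algorithm with $2$-independent points and weights at
most $\kappa/m$, where $\kappa\ge1$. Let $P_{Y|X}$, the hypothesis class $\Hy$
and the bounded loss $\ell$ be arbitrary. Fix $\lambda\ge0$ and functions
$f_h\in\lambda\RF$ for $h\in\Hy$, and let
\[
  \G:=\bigl\{(x,y)\mapsto\ell(y,h(x))-f_h(x):\ h\in\Hy\bigr\}.
\]
Suppose that $|g|\le b$ and $\operatorname{Var}_{P_Z}(g)\le\sigma^2$ for all
$g\in\G$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ERM}
  \sup_{h\in\Hy}|R(h)-\hat R(h)|\le\lambda\,d_\F(P_X,P_Q)
  +C\kappa\Bigl(\Rad_m(\G)+\sigma\sqrt{\frac{\log(2/\delta)}{m}}
  +\frac{b\log(2/\delta)}{m}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
The labeled points $Z_i=(X_i,Y_i)$, $i\le s$, are $2$-independent, and their
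laws $\mu_i$ satisfy $\sum_iw_i\mu_i=P_Z$. Write $\bar g:=g-P_Zg$. Since
$|P_Xf_h-P_Qf_h|\le\lambda d_\F(P_X,P_Q)$, it suffices to bound
\[
  \Delta:=\sup_{g\in\G}\Bigl|\sum_iw_i\bar g(Z_i)\Bigr|
\]
by the second term in~\eqref{eq:ERM}. By monotone convergence we may assume that
$\G$ is finite.

Let $K:=\lceil2/\delta\rceil$. Take $K$ independent copies $(Z_i^j)_{i\le s}$ of
the sample, with deviations $\Delta_1,\dots,\Delta_K$. Put
$\theta_i:=mw_i/\kappa\in(0,1]$. The $sK$ variables $U_{ij}:=(Z_i^j,\theta_i,j)$
are $2$-independent. Let $\Lambda$ be their average law, and consider the
functions
\[
  u_{g,j}(z,\theta,j'):=\theta\,\bar g(z)\,\mathbf 1[j'=j],\qquad
  g\in\G,\ j\le K.
\]
Since $\sum_i\theta_i\mu_i=(m/\kappa)P_Z$, we have $\Lambda u_{g,j}=0$ and
$sK\,\Lambda u_{g,j}^2\le m\sigma^2$. Also $|u_{g,j}|\le2b$.
Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:copies}
  \Pr\Bigl(\max_{j\le K}\Delta_j\le\frac{C\kappa}{m}\,\E\max_{j\le K}V_j\Bigr)
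  \ge\frac14,\qquad
  V_j:=\max_{g\in\G}\Bigl|\sum_{i=1}^{sK}u_{g,j}(U_i')\Bigr|,
\end{equation}
where the $U_i'$ are i.i.d.\ with law $\Lambda$.

To estimate $\E V_j$, replace the factor $\theta$ in each term by a
conditionally independent Bernoulli variable with mean $\theta$. By Jensen's
inequality, this does not decrease the expectation. The terms in which this
variable equals one and $j'=j$ form an i.i.d.\ sample from $P_Z$, whose size $N$
is binomial with mean $m/\kappa\le m$. The sequence
$S_k:=\E\max_g|\sum_{i\le k}\bar g(Z_i')|$ is nondecreasing and subadditive.
Together with symmetrization, this yields
\[
  \E V_j\le\E S_N\le\E(1+N/m)\,S_m\le4m\Rad_m(\G).
\]
Talagrand's concentration inequality for i.i.d.\ samples~\cite{Bou02} gives
$V_j\le2\,\E V_j+C(\sigma\sqrt{m\tau}+b\tau)$ with probability at least
$1-e^{-\tau}$, for all $\tau>0$. By a union bound and integration,
\[
  \E\max_{j\le K}V_j\le C\bigl(m\Rad_m(\G)+\sigma\sqrt{m\log(2K)}+b\log(2K)\bigr).
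\]
Let $p$ be the probability that $\Delta$ exceeds the threshold
in~\eqref{eq:copies}. The copies are independent, so $(1-p)^K\ge1/4$ and hence
$p\le\log(4)/K\le\delta$. Since $\log(2K)\le3\log(2/\delta)$, this
proves~\eqref{eq:ERM}.
\end{proof}

Theorems~\ref{thm:queries} and~\ref{thm:ERM} answer our question. The algorithms
of Theorem~\ref{thm:queries} have $\kappa\le C$ and use no knowledge of
$P_{Y|X}$, $\Hy$ or $\ell$. For a loss with values in $[0,1]$, the choice
$f_h=0$ gives
\begin{equation}\label{eq:passivelike}
  \sup_{h\in\Hy}|R(h)-\hat R(h)|\le
  C\Bigl(\Rad_m(\ell\circ\Hy)+\sqrt{\frac{\log(2/\delta)}{m}}\Bigr)
\end{equation}
with probability at least $1-\delta$. We have dropped the last term
of~\eqref{eq:ERM}, which is allowed because the left-hand side is at most one.
Up to a universal constant this is Theorem~\ref{thm:passive}, and it holds even
if the generator is unrelated to the learning problem.

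\begin{remark}
In~\cite{WY15,SZGW20,MSI24} the IPM is added to a passive bound, where it
accounts for sampling from the wrong marginal. In~\eqref{eq:ERM} it replaces a
part of the passive bound. The part of the loss that lies in a multiple of the
maximal generator is controlled by the IPM, and only the remainder enters the
Rademacher complexity. This splitting is made in the analysis, so the best
choice of the $f_h$ is always available. For instance, if the functions
$f_h(x)=\E[\ell(Y,h(x))\mid X=x]$ lie in $\lambda\RF$, which is the type of
assumption made in~\cite{WY15}, then $\G$ contains only the label noise.
\end{remark}

\subsection{Bounding the IPM from Below}\label{sec:lower}

The average $\bar\eps_m$ in Theorem~\ref{thm:queries}(a) cannot be improved, for
any rate of decay of the coreset errors.

\begin{theorem}[Price of Equal Weights]\label{thm:equal}
For every sequence $a_1\ge a_2\ge\dots\ge0$ there is a generator with
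$\eps_k\le a_k$ for all $k$ that has the following property. For every $m$ there
is a marginal $P_X$ for which any $m$ equally weighted queries satisfy
\[
  d_\F(P_X,P_Q)\ge\frac{a_1+\dots+a_m}{4m}.
\]
\end{theorem}
\begin{proof}
Let $\X=\{1,2,\dots\}$ and $\F=\{f:|f(i)|\le a_i/2\text{ for all }i\}$, so that
$d_\F(P,Q)=\frac12\sum_ia_i|P(i)-Q(i)|$. Given $\rho$, keep its masses at
$1,\dots,k-1$ and move any remaining mass to a single support point $i\ge k$.
This shows that $\eps_k\le a_k$. If $P_X$ is uniform on $\{1,\dots,2m\}$, then
$|P_X(i)-P_Q(i)|\ge1/(2m)$ for all $i\le2m$, because $P_Q(i)$ is a multiple of
$1/m$.
\end{proof}

That obstruction is caused by rounding. In the next example equal weights cause
no loss, and the extra logarithm is due to the ERM principle. We say that a
query algorithm \emph{obeys the ERM principle with constant $K$} if, for every
finite class $\G$ of indicator functions on $\X$ and every $\delta\in(0,1)$,
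\begin{equation}\label{eq:obey}
  \max_{g\in\G}\,(P_Xg-P_Qg)\le
  K\Bigl(\Rad_m(\G)+\sqrt{\frac{\log(2/\delta)}{m}}\Bigr)
\end{equation}
holds with probability at least $1-\delta$. This is only the one-sided case
of~\eqref{eq:passivelike} for the zero-one loss, with all labels equal to zero.
The use of paths in a tree is borrowed from Hoffman's example in discrepancy
theory, see~\cite[Chapter 4]{Mat99}.

\begin{theorem}[Price of the ERM Principle]\label{thm:tree}
There is a generator $\F$ of indicator functions, of VC dimension one, with the
following properties.
\begin{itemize}
\item[(a)] For every $m$ and every finitely supported $P_X$, there are $m$
equally weighted points in the support of $P_X$ with $d_\F(P_X,P_Q)\le2/m$.
\item[(b)] For every $K\ge1$ and all sufficiently large $m$, there is a finitely
supported $P_X$ for which every equally weighted query algorithm that obeys the
ERM principle with constant $K$ satisfies
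\[
  \Pr\Bigl(d_\F(P_X,P_Q)\ge\frac{e^{-12K}}{24}\cdot\frac{\log_2m}{m}\Bigr)
  \ge\frac12.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\X$ be the vertex set of the infinite rooted binary tree, and let $\F$
consist of the indicators of the finite paths that start at the root. Such a
path cannot contain two incomparable vertices, and it cannot contain a vertex
without its ancestors. Hence the VC dimension is one.

(a) Let $\omega_v:=mP_X(v)$, and let $\Omega_v$ be the sum of $\omega$ over the
path from the root to $v$. For $\tau\in[0,1)$ put
\[
  N^\tau_v:=\lfloor\Omega_v+\tau\rfloor-\lfloor\Omega_v-\omega_v+\tau\rfloor
  \in\{\lfloor\omega_v\rfloor,\lceil\omega_v\rceil\}.
\]
By telescoping, the sums of $N^\tau$ and of $\omega$ along any downward path
differ by less than one. The average of $\sum_vN^\tau_v$ over $\tau$ is $m$, so
there are $\tau$ and $\tau'$ with
$\sum_vN^\tau_v\le m\le\sum_vN^{\tau'}_v$. Change $N^\tau$ into $N^{\tau'}$ one
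vertex at a time, in order of depth. Each step changes the total by at most one,
so some intermediate vector $N$ has total $m$. Every path from the root splits
into two pieces, on which $N$ agrees with $N^{\tau'}$ and $N^\tau$,
respectively. Querying each $v$ exactly $N_v$ times thus gives
$d_\F(P_X,P_Q)\le2/m$.

(b) Let $l_0:=\lceil\frac23\log_2m\rceil$ and
$l_1:=\lceil\log_2(me^{12K})\rceil$. Let $P_X$ be uniform on the vertices with
depth in $[l_0,l_1]$. Each of them has mass $\vartheta/m$, where
$e^{-12K}/4\le\vartheta\le e^{-12K}$. By a \emph{branch} we mean a downward path
from depth $l_0$ to depth $l_1$. By a \emph{cut} we mean a subset of $\supp P_X$
that meets every branch exactly once. A cut has at least $2^{l_0}\ge m^{2/3}$
elements. It is the set of leaves of a full binary tree, so there are at most
$4^s$ cuts of size $s$.

Let $\G_s$ consist of the indicators of the complements of the cuts of size $s$.
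The number $N_D$ of points of a passive sample that fall in such a cut $D$ is
binomial with mean $\vartheta s$. Hence
$\E e^{12KN_D}\le\exp(\vartheta se^{12K})\le e^s$, and Jensen's inequality gives
$\E\max_DN_D\le s(1+\log4)/(12K)\le s/(4K)$. It follows that
\[
  \Rad_m(\G_s)\le\frac1{\sqrt m}+\frac{s}{4Km}.
\]
Apply~\eqref{eq:obey} with $\delta=1/(2m)$ to each nonempty $\G_s$ with
$s\le m$. With probability at least $1/2$, every cut $D$ of size $s\le m$
satisfies
\[
  P_Q(D)-P_X(D)\le\frac{s}{4m}+2K\sqrt{\frac{\log(4m)}{m}}.
\]
We work on this event. If all vertices of a cut of size $s$ were queried, then
$s\le m$, and the left-hand side would be at least
$(1-\vartheta)s/m\ge s/(2m)$. This would give
$m^{2/3}\le s\le8K\sqrt{m\log(4m)}$, which is false for large $m$.

Consequently, some branch contains no query, since otherwise the first queried
vertices of the branches would form a cut. The indicator of this branch is a
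difference of two members of $\F$. Therefore
\[
  2\,d_\F(P_X,P_Q)\ge\frac{\vartheta\,(l_1-l_0+1)}{m}
  \ge\frac{e^{-12K}\log_2m}{12\,m}.\qedhere
\]
\end{proof}

For this generator $\eps_k\le2/k$, so Theorem~\ref{thm:queries}(a) matches the
lower bound in (b) up to a constant factor. With weights,
Theorem~\ref{thm:queries}(b) restores the rate $1/m$.

\subsection{Mapping Learning Settings to Rates}\label{sec:settings}

We turn to learning settings considered in~\cite{MSI24}. Let
$\X\subset\mathbb R^n$ be compact with $n\ge2$, let $\Y\subset\mathbb R$ be
bounded, and let all learnable parameters, including the biases, range over a
bounded set. The losses below are then bounded by a constant $b$.

In regression, a \emph{reference labeling} $y^*$ is any member of $\Hy$. In
classification, $\Y=\{-1,1\}$ and the hypotheses are real-valued scores. There a
reference labeling is a function that equals $1$ on $\{h^*>0\}$ and $-1$
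elsewhere, for some $h^*\in\Hy$. We set
\[
  \gamma:=\Pr(Y\ne y^*(X)),\qquad f_h(x):=\ell(y^*(x),h(x)).
\]
This places no restriction on $P_{Y|X}$, since $\gamma$ may equal one. We say
that a setting has \emph{rate} $r_m$ if for every $P_X$ there is an equally
weighted query algorithm with the following property. For every $P_{Y|X}$, every
reference labeling and every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:rate}
  \sup_{h\in\Hy}|R(h)-\hat R(h)|\le
  C'\Bigl(r_m+\sqrt{\frac{\gamma\log(2/\delta)}{m}}+\frac{\log(2/\delta)}{m}\Bigr).
\end{equation}
Here and below, $C'$ depends only on the setting. For a passive sample, the
central limit theorem shows that the left-hand side is at least of order
$m^{-1/2}$ as soon as the loss of one hypothesis is not almost surely constant.
This is so even when $\gamma=0$.

\begin{lemma}\label{lem:rate}
Assume that $\ell\circ\Hy$ has finite pseudo-dimension, and that for some
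$\lambda$ we have $f_h\in\lambda\RF$ for all $h$ and $y^*$. Then the setting has
rate $\bar\eps_m$. In particular, if $\F$ consists of indicators and has
$O(k^d)$ distinct restrictions to any $k$ points, where $d>1$, then the setting
has rate $m^{-1/2-1/(2d)}$.
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:queries}(a) with $q=2$ and Theorem~\ref{thm:ERM}. The
members of $\G$ vanish where $y=y^*(x)$, so we may take $\sigma^2=b^2\gamma$. By
Dudley's entropy bound~\cite[Chapter 2.6 and Corollary 2.2.8]{VW96}, any $k$
labeled points satisfy
$\E_\xi\sup_h|\sum_{i\le k}\xi_i\ell(y_i,h(x_i))|\le C'\sqrt k$. Apply this to
the points of a passive sample with $y_i\ne y^*(x_i)$, once with the labels
$y_i$ and once with the labels $y^*(x_i)$. Their expected number is $\gamma m$,
so $\Rad_m(\G)\le C'\sqrt{\gamma/m}$. This proves the first claim.

Under the assumption on restrictions, Matou\v sek's theorem~\cite{Mat95}, see
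also~\cite[Theorem 5.3 and Lemma 1.6]{Mat99}, shows that the uniform measure on
any finite multiset is within $d_\F$-distance $O(k^{-1/2-1/(2d)})$ of the
uniform measure on at most $k$ of its elements. Approximating the weights of
$\rho$ by rational numbers gives $\eps_k=O(k^{-1/2-1/(2d)})$. Since
$1/2+1/(2d)<1$, the same bound holds for the averages $\bar\eps_k$.
\end{proof}

In each setting below, the loss is a monotone function of a family that is
semialgebraic in the data and the parameters, so its pseudo-dimension is finite.
The countable subclasses required in our conventions are obtained from rational
parameters. We begin with the class $\Hy_L$ of affine functions.

\begin{theorem}[Linear Hypothesis Classes]\label{thm:linear}
Regression with $\Hy_L$ and the loss $\ell_1(y,h(x))=|y-h(x)|$ has rate
$m^{-1/2-1/(2n)}$.
\end{theorem}
\begin{proof}
Let $\F$ consist of the indicators of open half-spaces, which have $O(k^n)$
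restrictions to $k$ points. The function $u:=y^*-h$ is affine, and
\[
  f_h=|u|=\int_0^b\bigl(\mathbf 1[u>\tau]+\mathbf 1[-u>\tau]\bigr)\,d\tau
  \in2b\,\RF.
\]
The claim follows from Lemma~\ref{lem:rate}.
\end{proof}

Next, let $\Hy_{\mathrm{NN}}$ be the class of feed-forward ReLU networks of a
fixed architecture with $p$ parameters, including an output bias.

\begin{theorem}[Neural Networks]\label{thm:NN}
Classification with $\Hy_{\mathrm{NN}}$ and the hinge loss
$\ell_H(y,h(x))=\max(0,1-yh(x))$ has rate $m^{-1/2-1/(4p+2)}$.
\end{theorem}
\begin{proof}
Let $\F$ consist of the indicators of the sets $\{y^*=y\}\cap\{yh<1-\tau\}$,
where $y=\pm1$, and where $\tau$ and the parameters of $h^*$ and $h$ are
arbitrary real numbers. Then
\[
  f_h=\sum_{y=\pm1}\int_0^b\mathbf 1[y^*=y]\,\mathbf 1[yh<1-\tau]\,d\tau
  \in2b\,\RF.
\]
For a fixed input and a fixed activation pattern, all pre-activations are
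polynomials in the parameters. Hence, for fixed $x$ and $y$, membership in such
a set is determined by the signs of a bounded number of polynomials of bounded
degree in $2p+1$ variables. A family of $O(k)$ such polynomials has
$O(k^{2p+1})$ sign patterns~\cite{PR93}. Thus Lemma~\ref{lem:rate} applies with
$d=2p+1$.
\end{proof}

Table~\ref{tab:rates} lists these rates together with those proved in
Appendix~\ref{app:more}. We have chosen generators that give short proofs and do
not claim that the exponents are optimal. Any better estimate of the coreset
errors improves~\eqref{eq:rate} through Lemma~\ref{lem:rate}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
& $\Hy$ & $\ell$ & Generator & $r_m$\\
\midrule
Regression & $\Hy_L$ & $\ell_1$ & half-spaces & $m^{-1/2-1/(2n)}$\\
 & $\Hy_L$ & $\ell_2$ & quadratic polynomials & $m^{-1}$\\
\midrule
Classification & $\Hy_L$ & $\ell_{\log}$ & intersections of two half-spaces
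 & $m^{-1/2-1/(4n)}$\\
 & $\Hy_L$ & $\ell_H$ & intersections of two half-spaces & $m^{-1/2-1/(4n)}$\\
 & $\Hy_{\mathrm{NN}}$ & $\ell_H$ & intersections of two decision regions
 & $m^{-1/2-1/(4p+2)}$\\
\bottomrule
\end{tabular}
\caption{Rates $r_m$ in~\eqref{eq:rate} for input dimension $n$ and $p$ network
parameters. In each row the queries depend neither on the reference labeling nor
on $\gamma$, and they also satisfy~\eqref{eq:passivelike} for every other
hypothesis class.}
\label{tab:rates}
\end{table}

\section{Conclusion and Outlook}

We have determined how much representativeness is compatible with the passive
ERM principle. With weights, the optimal order is attainable for every generator
whose coreset errors satisfy a doubling condition. With equal weights, the
running average of the coreset errors is attainable, and this bound is sharp. At
the rate $1/m$, the ERM principle itself can cost a logarithmic factor.

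Our results concern existence. The tilts in Lemma~\ref{lem:key} solve a nonconvex
problem, we have no efficient way to sample from the tilted cell, and we have
not optimized the constants. It would be useful to know for which generators an
efficient coreset construction leads to an efficient query algorithm with the
same guarantees.

The queries in this paper are chosen before any label is seen. Informativeness
criteria depend on the labels collected so far, and we leave open how to combine
them with Theorem~\ref{thm:queries} over several rounds.

\appendix
\section{Further Learning Settings}\label{app:more}

We prove the remaining entries of Table~\ref{tab:rates}, under the assumptions
of Section~\ref{sec:settings}.

\begin{theorem}[Least Squares]
Regression with $\Hy_L$ and the loss $\ell_2(y,h(x))=(y-h(x))^2$ has rate $1/m$.
\end{theorem}
\begin{proof}
Let $\F$ consist of the polynomials of degree at most two that are bounded by
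one on $\X$. Then $f_h\in b\,\F$. By Carath\'eodory's theorem, every finitely
supported probability measure has the same moments up to order two as a
probability measure on at most $k_0:=\binom{n+2}{2}$ of its support points.
Hence $\eps_k=0$ for $k\ge k_0$, and $\bar\eps_m\le2k_0/m$. The claim follows
from Lemma~\ref{lem:rate}.
\end{proof}

\begin{theorem}[Support Vector Machines and Logistic Regression]
Classification with $\Hy_L$ has rate $m^{-1/2-1/(4n)}$, both for the hinge loss
and for the logistic loss $\ell_{\log}(y,h(x))=\log(1+e^{-yh(x)})$.
\end{theorem}
\begin{proof}
Let $\F$ consist of the indicators of the intersections of two open or closed
half-spaces, where the empty set and the whole space count as half-spaces. This
class has $O(k^{2n})$ restrictions to $k$ points. Both losses are nonincreasing
functions of $yh(x)$. Hence, for $y=\pm1$ and $\tau>0$, the indicator of
$\{y^*=y\}\cap\{\ell(y,h(\cdot))>\tau\}$ belongs to $\F$. Summing over $y$ and
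integrating over $\tau\in(0,b)$ shows that $f_h\in2b\,\RF$.
Lemma~\ref{lem:rate} applies with $d=2n$.
\end{proof}

\end{document}
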